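\documentclass[reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Haf}{\operatorname{Haf}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dkl}{D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp rates and thresholds for hiding in Gaussian boson sampling}
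\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the hiding property of Gaussian boson sampling with $M$ modes, $K$ equally squeezed inputs and $N\le K$ photons. Let $U_{NK}$ be an $N\times K$ block of an $M\times M$ Haar unitary. We prove that the total variation distance between $MK^{-1/2}U_{NK}U_{NK}^T$ and a complex symmetric Gaussian matrix equals, up to absolute constants,
$\min\{1,\,N/M+N^2|1/K-2/M|+N^3/M^2\}$,
and we find its asymptotic value as $N\to\infty$. This improves the bound $O(N/\sqrt K)$ of Shou, Gorshkov, Galitski and Miller to $O(N^2/K)$, and shows that $N=o(\sqrt K)$ is necessary when $K/M$ stays away from $1/2$. For $K=M/2$, hiding survives beyond $N=\sqrt M$ and holds exactly when $N=o(M^{2/3})$. For $K<M/2$, we prove hiding for $N=o((KM)^{1/3})$ when the target is a normalized Gaussian product $GG^T$ in which $G$ has $\lfloor KM/(M-2K)\rfloor$ columns instead of $K$. No number of columns works once $N^3/(KM)\to\infty$.
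\end{abstract}

\maketitle

\section{Introduction}

In Gaussian boson sampling (GBS) \cite{Hamilton}, squeezed light is sent through a passive interferometer on $M$ modes, and the photons leaving each mode are counted. We consider the standard model: the first $K$ inputs carry the same squeezing $r>0$, the other inputs are empty, and the interferometer is a Haar random unitary $U$. Write $U_{NK}$ for the upper left $N\times K$ block of $U$. For even $N$, the probability of finding one photon in each of the first $N$ modes and none elsewhere is \cite{Hamilton,Kruse}
\[
\frac{\tanh^N r}{\cosh^K r}\,\big|\Haf(U_{NK}U_{NK}^T)\big|^2 .
\]

The case for classical hardness of approximate GBS follows Aaronson and Arkhipov \cite{AA} and has two inputs. One is a conjecture that hafnians of Gaussian-type matrices are hard to estimate on average. The other is the \emph{hiding property}: after rescaling, $U_{NK}U_{NK}^T$ should be close to such a matrix in total variation distance (TVD) \cite{Deshpande}.

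Hiding was proved for $K=M$ and for $NK=o(M)$ by Shou, Miller and Galitski \cite{SMG}, and for all $K$ by Shou, Gorshkov, Galitski and Miller \cite{SGGM}. Zhao \cite{Zhao} then obtained a bound that is uniform in $K$ for a Gaussian product target. These results are upper bounds, and none of them reaches past $N=o(\sqrt M)$. Here we determine the distance to the symmetric Gaussian ensemble for all $N\le K\le M$, and we find the largest $N$ for which hiding holds with some Gaussian product as the target. The answer can be much larger than $\sqrt M$.

\subsection{Preliminaries}

Let $\dtv(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$, and let $\dkl$ denote relative entropy, so that $\dtv^2\le\dkl/2$ by Pinsker's inequality. Both quantities are jointly lower semicontinuous under weak convergence, and neither increases when one Markov kernel is applied to both arguments.

Let $\Gb$ be the $N\times N$ complex symmetric matrix whose entries on and above the diagonal are independent centered circular complex Gaussians, of variance $2$ on the diagonal and $1$ above it. Let $G_{NK}$ be an $N\times K$ matrix of iid standard complex Gaussians. For integers $N\le K\le M$, set
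\begin{equation}\label{eq:Z}
Z_{K,M}=\frac{M}{\sqrt K}\,U_{NK}U_{NK}^T,\qquad
Z_{K,\infty}=\frac1{\sqrt K}\,G_{NK}G_{NK}^T,\qquad
Z_{\infty,\infty}=\Gb .
\end{equation}
For fixed $N$, the second is the weak limit of the first as $M\to\infty$, and the third is the weak limit of the second as $K\to\infty$. We use the convention $1/\infty=0$. Lowering $N$ amounts to passing to a submatrix, so the TVD between any two of these ensembles is nondecreasing in $N$. We do not assume that $N$ is even.

In this notation, the best earlier estimates that we know of are
\begin{align}
\dtv(Z_{K,M},\Gb)&\le CN/\sqrt K\quad(M\le\infty) &&\text{\cite[Theorems 1.1 and 1.2]{SGGM}},\label{eq:old1}\\
\dtv(Z_{K,M},Z_{K,\infty})&\le CN^2/M &&\text{\cite[Theorem 2.1]{Zhao}}.\label{eq:old2}
\end{align}

\subsection{Main results}

Define the two comparable quantities
\begin{equation}\label{eq:theta}
\vartheta=\frac NM+N^2\Big|\frac1K-\frac2M\Big|+\frac{N^3}{M^2},\qquad
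\sigma=\bigg[\frac{N^2}{2M^2}+\frac{N^4}{4}\Big(\frac1K-\frac2M\Big)^2+\frac{N^6}{6M^4}\bigg]^{1/2}.
\end{equation}
For $N\le K\le M$ one has
\begin{equation}\label{eq:range}
\frac{N}{2K}\le\vartheta\le\frac{3N^2}{K}.
\end{equation}
Let $\Phi$ be the standard normal distribution function.

\begin{thm}[sharp hiding]\label{thm:main}
There are absolute constants $c,C>0$ such that for all $1\le N\le K\le M\le\infty$ with $K$ finite,
\begin{equation}\label{eq:main}
c\min\{1,\vartheta\}\le\dtv(Z_{K,M},\Gb)\le C\min\{1,\vartheta\}.
\end{equation}
Moreover, as $N\to\infty$, uniformly over such $K$ and $M$,
\begin{equation}\label{eq:profile}
\dtv(Z_{K,M},\Gb)=(1+o(1))\big(2\Phi(\sigma/2)-1\big).
\end{equation}
\end{thm}

By \eqref{eq:range}, the distance is always $O(N^2/K)$, which is the square of the rate in \eqref{eq:old1}. The middle term of $\vartheta$ vanishes when exactly half of the modes are squeezed, and this produces a second threshold.

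\begin{cor}[two thresholds]\label{cor:thresholds}
Let $N\le K\le M\le\infty$, let $K\to\infty$, and let $\tau\in[0,\infty]$.
\begin{enumerate}[(i)]
\item If $K/M\to\alpha\ne1/2$ and $N^2/K\to\tau$, then $\dtv(Z_{K,M},\Gb)\to2\Phi(|1-2\alpha|\tau/4)-1$.
\item If $K=M/2$ and $N^3/M^2\to\tau$, then $\dtv(Z_{K,M},\Gb)\to2\Phi(\tau/\sqrt{24})-1$.
\end{enumerate}
\end{cor}

\begin{rmk}
\begin{enumerate}[(i)]
\item The case $M=\infty$ of part (i) locates the transition between $G_{NK}G_{NK}^T/\sqrt K$ and $\Gb$, which was left open in \cite[Remark 1.2]{SGGM}.
\item For $K$ proportional to $M$, the size $N=o(\sqrt M)$ was expected to be maximal; see \cite[Remark 1.1]{SGGM}. For the target $\Gb$, this is correct when $K/M$ stays away from $1/2$, and false when $K=M/2$.
\item Lemma~\ref{lem:real} turns the two extreme cases into known real models. For $K=M$ it gives a truncated Haar orthogonal matrix, whose critical regime was studied by Jiang and Ma \cite{JiangMa}. For $M=\infty$ it gives a product of two real Gaussian matrices, for which Li and Woodruff \cite{LiWoodruff} found the order of the threshold. The cancellation at $K=M/2$ comes from the competition between these two models. A profile of the form \eqref{eq:profile} also governs the transition from Wishart to GOE \cite{RaczRichey}.
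\end{enumerate}
\end{rmk}

When $K<M/2$, the middle term of $\vartheta$ can be cancelled by changing the number of columns in the Gaussian product. Put
\[
K_*=\begin{cases}\big\lfloor \frac{KM}{M-2K}\big\rfloor,&K<M/2,\\ \infty,&K\ge M/2,\end{cases}
\qquad\qquad
\Theta=N^2\Big(\frac2M-\frac1K\Big)_++\frac{N^3}{KM}.
\]

\begin{thm}[the best Gaussian product target]\label{thm:product}
There is an absolute constant $C$ such that the following hold for all $1\le N\le K\le M<\infty$.
\begin{enumerate}[(i)]
\item We have
\begin{equation}\label{eq:product}
\dtv(Z_{K,M},Z_{K_*,\infty})\le C\Big(\Theta+\frac NM+\frac{N^2}{\max\{K^2,M\}}\Big).
\end{equation}
In particular, this distance is $O(\sqrt\Theta)$.
\item For every $K'\in\{N,N+1,\dots,\infty\}$,
\begin{equation}\label{eq:productlower}
\dtv(Z_{K,M},Z_{K',\infty})\ge1-C\Big(\Theta+N^2\Big|\frac1K-\frac2M-\frac1{K'}\Big|\Big)^{-2}.
\end{equation}
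\end{enumerate}
Thus $\inf_{K'}\dtv(Z_{K,M},Z_{K',\infty})$ tends to $0$ if $\Theta\to0$, and to $1$ if $\Theta\to\infty$.
\end{thm}

\begin{rmk}
\begin{enumerate}[(i)]
\item The right side of \eqref{eq:product} is always $O(N^2/M)$. For $K\le M/2$ the threshold is $N\asymp(KM)^{1/3}$, which is of larger order than $\sqrt M$ whenever $K/\sqrt M\to\infty$. The change of target is essential: by \eqref{eq:productlower} with $K'=K$, the distance in \eqref{eq:old2} tends to $1$ when $N^2/M\to\infty$. Unlike \cite{Zhao}, we do not treat $K<N$ or compute the constants.
\item These are statements about matrix laws. For $N\gg\sqrt M$ typical outcomes have collisions, and we make no claim about the hardness reduction of \cite{SGGM} in that regime.
\end{enumerate}
\end{rmk}

\subsection{Outline}
Constants $c,C>0$ are absolute unless they carry a subscript, and their values may vary between occurrences.
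\begin{itemize}
\item Section~\ref{sec:upper} reduces the problem to real matrices and proves the upper bound in \eqref{eq:main}.
\item Section~\ref{sec:sharp} identifies the leading part of the likelihood ratio and completes the proof of Theorem~\ref{thm:main}.
\item Section~\ref{sec:product} proves Theorem~\ref{thm:product}.
\item Appendix~\ref{sec:density} derives the differential equation and the moment bounds used in these sections.
\end{itemize}

\section{Proof of the TVD upper bound}\label{sec:upper}

From now on $n=N+1$. For integers $1\le a\le b$ with $b\ge N$, let $\B(a,b)$ be the law of $(b/a)O_{Na}O_{Na}^T$, where $O_{Na}$ is the upper left $N\times a$ block of a Haar matrix in $\mathrm O(b)$. Let $\B(a,\infty)$ be the law of $\Gamma_a\Gamma_a^T/a$, where $\Gamma_a$ is an $N\times a$ matrix of iid standard \emph{real} Gaussians, and let $\B(\infty,\infty)$ be the point mass at $I$. For $N\le K\le M_1\le\infty$ and $n\le M_2\le\infty$, let $\mu(K;M_1,M_2)$ be the law of
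\begin{equation}\label{eq:X}
X=nR^{1/2}BR^{1/2},\qquad R\sim\B(K,M_1),\quad B\sim\B(n,M_2)\quad\text{independent}.
\end{equation}
Laws with infinite parameters are weak limits of those with finite ones. Write $\gamma=\mu(\infty;\infty,\infty)$ for the law of $\Gamma_n\Gamma_n^T$. We prove the upper bound for this whole family, since the extra freedom is needed in Section~\ref{sec:product}.

\begin{prop}[entropy bound]\label{prop:upper}
There is an absolute $\eps_0>0$ such that if $K<\infty$, $n/K\le\eps_0$ and $K\le M_1,M_2\le\infty$, then
\[
\dkl\big(\mu(K;M_1,M_2)\,\|\,\gamma\big)^{1/2}\le C\Big(N^2\Big|\frac1K-\frac1{M_1}-\frac1{M_2}\Big|+\frac{N^3}{M_1M_2}\Big).
\]
\end{prop}

We first show that the GBS matrix corresponds to $(M_1,M_2)=(M,M+1)$. The density of \eqref{eq:X} is a hypergeometric function of a matrix argument, which we never expand. Instead we use the Riccati equation satisfied by its logarithmic gradient. One integration by parts in that equation bounds the relative Fisher information, and the logarithmic Sobolev inequality then bounds the entropy. For a single truncated orthogonal matrix, where the density is elementary, the Fisher information was studied in \cite{CMXY}.

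\subsection{Reduction to real matrices}

Call a law on real positive semidefinite $N\times N$ matrices \emph{invariant} if orthogonal conjugation preserves it. For invariant $\pi$ and $\mu$, let $\pi\boxtimes\mu$ be the law of $R^{1/2}XR^{1/2}$, with $R\sim\pi$ and $X\sim\mu$ independent. This law is invariant, and
\begin{equation}\label{eq:contract}
\dtv(\pi\boxtimes\mu,\pi\boxtimes\mu')\le\dtv(\mu,\mu').
\end{equation}

For a partition $\lambda$ with at most $N$ parts, define
\begin{gather*}
\Delta_\lambda(X)=\prod_{k=1}^N\big(\det (X_{ij})_{i,j\le k}\big)^{\lambda_k-\lambda_{k+1}},\qquad
\phi_\lambda(X)=\int_{\mathrm O(N)}\Delta_\lambda(OXO^T)\,dO,\\
\psi_\lambda(a)=\prod_{i=1}^N\prod_{j=1}^{\lambda_i}\Big(1+\frac{2j-i-1}{a}\Big).
\end{gather*}
For real symmetric $X$, $\phi_\lambda(X)$ is the zonal polynomial of the eigenvalues, normalized by $\phi_\lambda(I)=1$. We apply it to Hermitian matrices through their eigenvalues. The following facts are standard \cite[Ch.~7]{Muirhead}, \cite[Ch.~XI]{FK}.
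\begin{itemize}
\item The $\phi_\lambda$ form a basis of the symmetric polynomials, and $(\Tr X)^k$ is a positive linear combination of those with $|\lambda|=k$.
\item $\E_{\pi\boxtimes\mu}\phi_\lambda=\E_\pi\phi_\lambda\cdot\E_\mu\phi_\lambda$.
\item $\E_{\B(a,\infty)}\phi_\lambda=\psi_\lambda(a)$. This extends from $a\ge N$ to all $a\ge1$, because both sides are polynomials in $1/a$.
\end{itemize}
The polar decomposition of $\Gamma_b$ gives $\B(b,\infty)\boxtimes\B(a,b)=\B(a,\infty)$. Hence
\begin{equation}\label{eq:moments}
\E_{\B(a,b)}\phi_\lambda=\frac{\psi_\lambda(a)}{\psi_\lambda(b)},\qquad
\E_{\mu(K;M_1,M_2)}\phi_\lambda=n^{|\lambda|}\psi_\lambda(n)\,\frac{\psi_\lambda(K)}{\psi_\lambda(M_1)\psi_\lambda(M_2)}.
\end{equation}
Every $\boxtimes$-product in this paper has at most two Wishart factors, and its other factors are bounded. Thus $\sqrt{\Tr X}$ has a finite exponential moment. Such an invariant law is determined by the numbers $\E\phi_\lambda(X)$, since these determine all moments of $X^{1/2}O$ for an independent Haar $O\in\mathrm O(N)$.

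\begin{lem}[real model]\label{lem:real}
For $N\le K\le M\le\infty$, the eigenvalues of $(1+1/M)Z_{K,M}Z_{K,M}^\dagger$ have the same law as those of $X\sim\mu(K;M,M+1)$.
\end{lem}

As in \cite[Lemma 2.2]{SGGM}, the idea is to reduce to the case $K=M$. Identities of a similar kind for products with real antisymmetric matrices appear in \cite{KFI}.

\begin{proof}
Let $\varrho$ be the irreducible polynomial representation of $\mathrm{GL}_N(\C)$ of highest weight $2\lambda$, with a $\mathrm U(N)$-invariant inner product. Its $\mathrm O(N)$-fixed vectors are the multiples of one unit vector $e$, and $\Delta_\lambda(gg^T)=\langle\varrho(g)e,e'\rangle$ for a suitable highest weight vector $e'$; see \cite[\S VII.3]{Macdonald}. Taking $g=I$ shows $\langle e,e'\rangle=1$. For a positive diagonal matrix $Z$, Schur orthogonality and averaging over $\mathrm O(N)$ give
\[
\int_{\mathrm U(N)}|\Delta_\lambda(VZV^T)|^2\,dV=\frac{\|e'\|^2}{\dim\varrho}\,\langle\varrho(Z)e,e\rangle,
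\qquad \phi_\lambda(Z^2)=\langle\varrho(Z)e,e\rangle .
\]
By the Takagi factorization, any random complex symmetric $Z$ whose law is preserved by the unitary congruences $Z\mapsto VZV^T$ therefore satisfies
\begin{equation}\label{eq:schur}
\E|\Delta_\lambda(Z)|^2=c_{\lambda,N}\,\E\phi_\lambda(ZZ^\dagger),\qquad c_{\lambda,N}>0 .
\end{equation}
This applies to each matrix in \eqref{eq:Z}.

Let $M<\infty$. Gram--Schmidt gives $G_{NM}=TU_{NM}$, where $T$ is lower triangular and independent of $U_{NM}$, and the $T_{ii}^2$ are independent Gamma variables of shape $M-i+1$. Keeping the first $K$ columns yields
\[
\Delta_\lambda(G_{NK}G_{NK}^T)=\Delta_\lambda(U_{NK}U_{NK}^T)\prod_iT_{ii}^{2\lambda_i},
\qquad
\E\prod_iT_{ii}^{4\lambda_i}=(M^2+M)^{|\lambda|}\psi_\lambda(M)\psi_\lambda(M+1).
\]
Set $m_\lambda(K,M)=\E\phi_\lambda((1+1/M)Z_{K,M}Z_{K,M}^\dagger)$. By \eqref{eq:schur},
\begin{equation}\label{eq:transfer}
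m_\lambda(K,\infty)=\psi_\lambda(M)\psi_\lambda(M+1)\,m_\lambda(K,M).
\end{equation}

If $M=K\ge2N$, then $U_{NK}U_{NK}^T$ is a block of a COE matrix. Its squared singular values have density proportional to $\prod_i(1-z_i)^{(K-2N-1)/2}\prod_{i<j}|z_i-z_j|$ on $[0,1]^N$; see \cite{FriedmanMello} or \cite[\S3.8]{Forrester}. This is also the eigenvalue density of $O_{Nn}O_{Nn}^T$ for $O$ Haar in $\mathrm O(K+1)$, by \eqref{eq:block} below. So the lemma holds in this case, and \eqref{eq:moments} and \eqref{eq:transfer} give
\[
m_\lambda(K,\infty)=n^{|\lambda|}\psi_\lambda(n)\psi_\lambda(K)\qquad(K\ge2N).
\]
After multiplication by $K^{|\lambda|}$ both sides are polynomials in $K$, because $G_{NK}G_{NK}^T$ is a sum of $K$ iid matrices. The identity therefore holds for all $K\ge N$. Inserting it into \eqref{eq:transfer} and comparing with \eqref{eq:moments} proves the lemma for finite $M$. The other cases are weak limits.
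\end{proof}

Given its singular values, each matrix in \eqref{eq:Z} is uniformly distributed on its congruence orbit. Likewise, an invariant real matrix is uniform on its conjugation orbit given its eigenvalues. Hence all TVDs between the ensembles \eqref{eq:Z} may be computed in the real model.

\subsection{The score equation}

In this subsection $M_1$ and $M_2$ are finite and at least $K$, and $\mu=\mu(K;M_1,M_2)$. Put
\begin{gather*}
s=\frac1K,\qquad t_j=\frac1{M_j},\qquad \eps=\frac nK,\qquad \kappa=\frac{K}{M_1M_2},\\
\delta_1=s-t_1-t_2,\qquad\delta_2=t_1t_2,\qquad \eta=n|\delta_1|+n^2\delta_2 .
\end{gather*}
We assume $\eps\le\eps_0$ for a small absolute constant $\eps_0\le1/4$. Since $t_1,t_2\le s$,
\begin{equation}\label{eq:small}
(n\kappa)^2\le n^2\delta_2\le\eta\le2\eps .
\end{equation}

Let $x=(x_1,\dots,x_N)$ denote the eigenvalues of $X$, and let $p_k=\sum_ix_i^k$. Vector fields $v(x)\in\R^N$ are multiplied entrywise, and a scalar function is identified with the field whose entries all equal it. Define
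\[
(Dv)_i=2\partial_iv_i+\sum_{j\ne i}\frac{v_i-v_j}{x_i-x_j},\qquad
\|v\|_\mu^2=\E_\mu\sum_ix_iv_i^2 .
\]
For scalar $F$ we have $(DF)_i=2\partial_iF$ and $D(Fv)=FDv+vDF$. Also
\begin{equation}\label{eq:Dx}
Dx=n,\qquad D(x^2)=(n+1)x+p_1 .
\end{equation}
If an invariant law has Lebesgue density $f$ on symmetric matrices, we view $f$ as a function of $x$ and call $u=-Df/f$ its \emph{score}. The eigenvalue density is then proportional to $f(x)\prod_{i<j}|x_i-x_j|$. The density of $\gamma$ is proportional to $e^{-p_1/2}$, so its score is $1$.

Finally, let $\rho=x(1-\kappa x)$ and $\beta=1-\eps-(t_1+t_2-3n\delta_2)x$, and define
\begin{equation}\label{eq:riccati}
\Ric(v)=s\rho v^2-sD(\rho v)+\beta v-(1-2nt_1)(1-2nt_2).
\end{equation}
The next lemma is proved in Appendix~\ref{sec:density}.

\begin{lem}[score equation]\label{lem:score}
The law $\mu$ has a density $f(x)=h(x)\prod_i(1-\kappa x_i)^{P/2}$ supported on $x\in[0,1/\kappa]^N$, where $P\ge8$ and $h$ is positive and $C^2$ on this closed cube. Its score $u$ has nonnegative entries and satisfies $\Ric(u)=0$ almost everywhere. Moreover,
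\begin{equation}\label{eq:Xi}
\E_\mu\Xi^{20}\le C,\qquad\text{where }\ \Xi=1+\max_i x_i/n+\max_iu_i .
\end{equation}
\end{lem}

The key estimate says that an approximate solution of $\Ric(v)=0$ is close to $u$.

\begin{lem}[stability]\label{lem:stability}
Let $v_i=1-q(x_i)$, where $q$ is a polynomial with $|q(z)|\le3\eta(1+z/n)^2$ for $z\ge0$. Then
\[
\|u-v\|_\mu\le C\|\Ric(v)\|_\mu+Cn\eta^2 .
\]
\end{lem}

\begin{proof}
Let $g$ be a $C^1$ field on the closed cube with $g_i=0$ on $\{x_i=0\}$. Integrate $2\partial_i\big(g_if\prod_{j<k}|x_j-x_k|\big)$ over the cube and sum over $i$. The boundary terms vanish, so $\E\sum_i(Dg)_i=\E\sum_iu_ig_i$. Symmetrizing the double sum in $i$ and $j$ also gives the pointwise identity $\sum_ig_i(Dg)_i=\frac12\sum_i(D(g^2))_i$. Together these imply
\begin{equation}\label{eq:ibp}
\E\sum_ig_i(Dg)_i=\frac12\,\E\sum_iu_ig_i^2 .
\end{equation}

Let $w=u-v$. By Lemma~\ref{lem:score}, $\rho u=P\kappa x-\rho\,Dh/h$, so \eqref{eq:ibp} applies to $g=\rho w$. Subtracting $\Ric(v)$ from $\Ric(u)=0$ gives
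\[
s\rho(u+v)w-sD(\rho w)+\beta w=-\Ric(v).
\]
Multiply by $\rho w$, sum the entries, and take expectations. By \eqref{eq:ibp},
\begin{equation}\label{eq:energy}
\E\sum_ib_i\rho_iw_i^2=-\E\sum_i\rho_iw_i\Ric(v)_i,\qquad b=\beta+s\rho\Big(\frac u2+v\Big).
\end{equation}
The unknown $u$ enters $b$ with a favorable sign, since $u\ge0$ and $\rho\ge0$. Dropping it gives
\[
b_i\ge1-\eps+\delta_1x_i+\delta_2(3nx_i-x_i^2)-s\rho_iq(x_i)
\ge\tfrac34-C\eta\Xi^3\ge\tfrac12-C\eta^4\Xi^{12}.
\]
We also have $|w_i|\le C\Xi^2$, $\rho_i\le x_i$ and $p_1\le n^2\Xi$. Thus \eqref{eq:energy} and \eqref{eq:Xi} yield
\[
\frac12\E\sum_i\rho_iw_i^2\le\frac14\E\sum_i\rho_iw_i^2+\|\Ric(v)\|_\mu^2+Cn^2\eta^4 .
\]
It remains to replace the weight $\rho_i$ by $x_i$. Considering the cases $\kappa x_i\le1/2$ and $\kappa x_i>1/2$ shows $x_i\le2\rho_i+x_i(2\kappa x_i)^8$. By \eqref{eq:small}, $(2\kappa x_i)^8\le C\eta^4\Xi^8$. The replacement therefore costs a factor $2$ and a further $Cn^2\eta^4$.
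\end{proof}

To pass from scores to entropy, lift $X$ to the real $N\times n$ matrix $Y=X^{1/2}O_{Nn}$, where $O\in\mathrm O(n)$ is an independent Haar matrix. Because $n=N+1$, the map $Y\mapsto YY^T$ sends Lebesgue measure to a constant multiple of Lebesgue measure on the positive cone. So $Y$ has density proportional to $f(YY^T)$, and $\gamma$ lifts to the standard Gaussian law. A symmetric function $F$ of the eigenvalues has $|\nabla_YF|^2=\sum_ix_i(DF)_i^2$.

The Bakry--\'Emery logarithmic Sobolev inequality \cite{BE} now takes the following form. If an invariant law $\pi$ with score $u^\pi$ lifts to $e^{-V(Y)}dY$, with $V$ smooth and $\nabla^2V\ge\frac12I$, then
\begin{equation}\label{eq:lsi}
\dkl(\mu\,\|\,\pi)\le\|u-u^\pi\|_\mu^2 .
\end{equation}
This applies to $\mu$ and to its dilates, since their lifted densities have Lipschitz square roots with compact support.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
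By lower semicontinuity we may take $M_1$ and $M_2$ finite. From \eqref{eq:Dx} and $s\kappa=\delta_2$,
\begin{equation}\label{eq:R1}
\Ric(1)=\delta_1(x-2n)-\delta_2\big(x^2-(4n+1)x-p_1+4n^2\big).
\end{equation}
Each entry is $O(\eta\Xi^2)$, so $\|\Ric(1)\|_\mu\le Cn\eta$. Lemma~\ref{lem:stability} with $q=0$ gives $\|u-1\|_\mu\le Cn\eta$. Now apply \eqref{eq:lsi} with $\pi=\gamma$.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:main}]
If $n/K>\eps_0$, then $\vartheta\ge\eps_0/4$ by \eqref{eq:range} and there is nothing to prove. Otherwise Proposition~\ref{prop:upper} gives $\dtv(\mu(K;M,M+1),\gamma)\le C\vartheta$, since $1/M-1/(M+1)\le1/M^2$. To remove the factor $1+1/M$ in Lemma~\ref{lem:real}, let $W\sim\gamma$. Pinsker's inequality for the Gaussian lifts gives
\begin{equation}\label{eq:dilate}
\dtv\big((1+1/M)W,W\big)\le\Big[\frac{Nn}{4}\Big(\frac1M-\log\Big(1+\frac1M\Big)\Big)\Big]^{1/2}\le\frac NM .
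\end{equation}
The triangle inequality finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:sharp}

It remains to prove the lower bound and \eqref{eq:profile}. Put $t=1/M$, $\delta=1/K-2/M$ and $\eps=n/K$. Let $\nu$ be the law of $X/(1+t)$ for $X\sim\mu=\mu(K;M,M+1)$, so that $\dtv(Z_{K,M},\Gb)=\dtv(\nu,\gamma)$. With $y_i=x_i/n-2$, define
\begin{equation}\label{eq:Lambda}
\begin{gathered}
\Lambda=\sum_i\ell(y_i),\qquad \ell(y)=a_1y+a_2(y^2-2)+a_3(y^3-3y),\\
(a_1,a_2,a_3)=\Big(-\frac{nt}{2},\ \frac{n^2\delta}{4},\ -\frac{n^3t^2}{6}\Big).
\end{gathered}
\end{equation}
Note that $|a_1|+|a_2|+|a_3|$ is comparable to $\vartheta$. We show that $\Lambda$ plays the role of $\log(d\nu/d\gamma)$, up to an additive constant.

\begin{lem}[leading term of the score]\label{lem:refined}
If $M<\infty$ and $\eps\le\eps_0$, then the score $u^\nu$ of $\nu$ satisfies
$\|u^\nu-1+D\Lambda\|_\nu\le C\sqrt\eps\,\vartheta$.
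\end{lem}

\begin{proof}
Use the notation of Section~\ref{sec:upper} with $(M_1,M_2)=(M,M+1)$, so that $n\eta\le C\vartheta$. Take $v=1-q$ with $q=n\delta_1y-n^2\delta_2(y^2-1)$. This choice is admissible in Lemma~\ref{lem:stability}. By \eqref{eq:riccati} and \eqref{eq:R1},
\begin{equation}\label{eq:Rv}
\Ric(v)=\delta_2(x-n)+\delta_2(p_1-nN)-(\beta-1)q-s\rho(1+v)q+sD(\rho q).
\end{equation}
The last three terms have entries $O(\eps\eta\Xi^5)$. For the final one, observe that $s\rho_iq(x_i)$ is a quartic in $x_i/n$ with coefficients $O(\eps\eta)$, and that any field $g_i=g(x_i)$ has $|(Dg)_i|\le n\sup_{[0,\max_jx_j]}|g'|$. These three terms therefore have norm $O(\eps\vartheta)$. The first term has norm $O(n^2t^2)=O(\eps\vartheta)$.

For the second term, \eqref{eq:moments} gives $\E_\mu\phi_\lambda=(1+O(s))\E_\gamma\phi_\lambda$ when $|\lambda|\le3$. By positivity, $\E_\mu p_1^k=(1+O(s))\E_\gamma p_1^k$ for $k\le3$. Under $\gamma$, the variable $p_1$ is chi-squared with $nN$ degrees of freedom. Hence
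\[
\|p_1-nN\|_\mu^2=\E_\mu[p_1(p_1-nN)^2]\le C(n^4+sn^6),
\]
and the second term has norm at most $C(n^2t^2+\sqrt s\,n^3t^2)\le C\sqrt\eps\,\vartheta$. Since $n\eta^2\le C\eps\vartheta$, Lemma~\ref{lem:stability} gives $\|u-v\|_\mu\le C\sqrt\eps\,\vartheta$.

Finally, $u^\nu(x)=(1+t)u((1+t)x)$ and $D\Lambda=-t+n\delta y-n^2t^2(y^2-1)$. As $|\delta_1-\delta|\le t^2$ and $|\delta_2-t^2|\le t^3$,
\[
(1+t)v((1+t)x)=1-D\Lambda+O\big((t\eta+nt^2)(1+x/n)^2\big).
\]
The error has norm $O(nt\eta+n^2t^2)=O(\eps\vartheta)$.
\end{proof}

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $A\ge3$, set $\ell_A(y)=\ell(y)\chi(y/A)$ and $\Lambda_A=\sum_i\ell_A(y_i)$. Let $\gamma_A$ be the probability measure proportional to $e^{\Lambda_A}\gamma$. We have $|(\ell-\ell_A)'(y)|\le C\vartheta A^{-1}y^3\mathbf 1_{y\ge A}$, and so
\begin{equation}\label{eq:cutoff}
\|D\Lambda-D\Lambda_A\|_\pi^2\le\frac{C\vartheta^2}{A^2}\,\E_\pi\big[y_{\max}^7\mathbf 1_{y_{\max}\ge3}\big],\qquad y_{\max}=\max_iy_i ,
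\end{equation}
for every invariant $\pi$. The expectation is bounded for $\pi=\nu$ under the hypotheses of Lemma~\ref{lem:refined}, by \eqref{eq:Xi}. For $\pi=\gamma$ it is bounded and tends to $0$ as $N\to\infty$, by \eqref{eq:tails} below.

\begin{lem}[exponential tilt]\label{lem:tilt}
The function $\Lambda_A$ is $C_A\vartheta$-Lipschitz in the lift $Y$. There is $c_A>0$ such that for $\eps\le c_A$ and $K\le M\le\infty$,
\[
\dtv(\nu,\gamma_A)\le C\big(\sqrt\eps+A^{-1}\big)\vartheta .
\]
\end{lem}

\begin{proof}
We have $\Lambda_A=\sum_ig(z_i)$, where the $z_i$ are the singular values of $Y$ and $g(z)=\ell_A(z^2/n-2)$. The function $g$ is even, and by \eqref{eq:range},
\[
|g'|\le C_A\vartheta/\sqrt n,\qquad |g''|\le C_A\vartheta/n\le C_A\eps .
\]
The first bound gives the Lipschitz claim, since the vector of singular values is $1$-Lipschitz in $Y$. By the second, $z^2/4-g(z)$ is convex when $\eps\le c_A$. The sum of an even convex function over the singular values of a matrix is a convex function of that matrix \cite{Lewis}. Hence $|Y|^2/2-\Lambda_A$ has Hessian at least $\frac12I$.

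The score of $\gamma_A$ is $1-D\Lambda_A$. For finite $M$, the result follows from \eqref{eq:lsi}, Lemma~\ref{lem:refined}, \eqref{eq:cutoff} and Pinsker's inequality. The case $M=\infty$ follows by lower semicontinuity.
\end{proof}

In the rest of this section, expectations are taken under $\gamma$. Put $F=\Lambda-\E\Lambda$ and $F_A=\Lambda_A-\E\Lambda_A$. The definition of $\gamma_A$, Gaussian concentration and the Gaussian Poincar\'e inequality give
\begin{equation}\label{eq:FA}
\begin{gathered}
\dtv(\gamma_A,\gamma)=\frac12\E\Big|\frac{e^{F_A}}{\E e^{F_A}}-1\Big|,\\
\E e^{zF_A}\le e^{C_Az^2\vartheta^2}\quad(z\in\R),\qquad
\E(F-F_A)^2\le\|D\Lambda-D\Lambda_A\|_\gamma^2 .
\end{gathered}
\end{equation}
For $\vartheta\le1$ it follows that $\E|e^{F_A}-1-F_A|\le C_A\vartheta^2$. Also $\eps\le4\vartheta$ by \eqref{eq:range}. Together with Lemma~\ref{lem:tilt} and \eqref{eq:cutoff}, this shows
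\begin{equation}\label{eq:linear}
\Big|\dtv(\nu,\gamma)-\frac12\E|F|\Big|\le\frac{C\vartheta}{A}+C_A\vartheta^{3/2}\qquad\text{whenever }\vartheta\le c_A .
\end{equation}

We also need the central limit theorem for real Wishart matrices \cite{BS,LP}. In our setting it states that if $\varphi$ is a fixed polynomial with $\varphi(2\cos\theta)=\sum_kc_k\cos k\theta$, then the centered sum $\sum_i\varphi(y_i)$ converges as $N\to\infty$ to a centered normal law with variance $\frac12\sum_kkc_k^2$. The three polynomials in \eqref{eq:Lambda} equal $2\cos k\theta$, $k=1,2,3$, at $y=2\cos\theta$. Their centered sums $S_1,S_2,S_3$ thus converge jointly to independent normal variables with variances $2,4,6$. By the Poincar\'e inequality, $\E S_k^2\le C$ for all $N$.

For each $N$, the map $a\mapsto\E|\sum_ka_kS_k|$ is a norm on $\R^3$, because a nonconstant polynomial in $x$ is not almost surely constant. These norms converge, uniformly on the unit sphere, to $\sqrt{2/\pi}\,(2a_1^2+4a_2^2+6a_3^2)^{1/2}$. For the coefficients in \eqref{eq:Lambda} we have $F=\sum_ka_kS_k$ and $2a_1^2+4a_2^2+6a_3^2=(1+O(1/N))\sigma^2$. Therefore
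\begin{equation}\label{eq:L1}
\E|F|\ge c\vartheta\quad\text{for all }N,\qquad \E|F|=(1+o(1))\sqrt{2/\pi}\,\sigma\quad\text{as }N\to\infty .
\end{equation}

\begin{proof}[Proof of the lower bound in \eqref{eq:main}]
Fix a large $A$ in \eqref{eq:linear}. By \eqref{eq:L1}, there is an absolute $c_1>0$ such that the distance is at least $c\vartheta$ whenever $\vartheta\le c_1$.

Now suppose $\vartheta>c_1$, and regard $\vartheta=\vartheta(N)$ as a function of $N$. If $\vartheta(1)\le c_1$, take the largest $N'$ with $\vartheta(N')\le c_1$. Then $N'<N$ and $\vartheta(N')\ge\vartheta(N'+1)/8\ge c_1/8$. Monotonicity in $N$ gives a constant lower bound.

If $\vartheta(1)>c_1$, then $K<3/c_1$, and it suffices to consider $N=1$. For each of these finitely many $K$, the laws of $Z_{K,M}$ with $K\le M\le\infty$ form a weakly compact set. None of them is the law of $\Gb$. Indeed, $Z_{K,M}$ is bounded for finite $M$, and $\E|Z_{K,\infty}|^4=8(1+2/K)$ while $\E|\Gb|^4=8$. By lower semicontinuity, their distances to $\Gb$ have a positive infimum.
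\end{proof}

\begin{proof}[Proof of \eqref{eq:profile}]
It suffices to treat sequences with $N\to\infty$ and $\sigma\to\sigma_0\in[0,\infty]$.

If $\sigma_0=0$, then \eqref{eq:linear} with $A$ arbitrarily large and \eqref{eq:L1} show that the distance is $(1+o(1))\sigma/\sqrt{2\pi}$. This agrees with \eqref{eq:profile}.

If $0<\sigma_0<\infty$, then $\eps\to0$, because $N/K\le N|\delta|+2Nt\le\vartheta/N+2\sqrt{\vartheta/N}$. Fix $A$. By \eqref{eq:cutoff} and \eqref{eq:FA}, $F-F_A\to0$ in $L^2$. Hence $F_A$ converges in law to $\sigma_0\xi$, with $\xi$ standard normal. Its exponential moments are uniformly bounded, so
\[
\dtv(\gamma_A,\gamma)\to\frac12\E\big|e^{\sigma_0\xi-\sigma_0^2/2}-1\big|=2\Phi(\sigma_0/2)-1 .
\]
Apply Lemma~\ref{lem:tilt} and then let $A\to\infty$.

If $\sigma_0=\infty$, fix $L>0$ and let $N'\le N$ be the smallest size with $\sigma(N')\ge L$. Since $\sigma(N')\le3N'^2/K$ and $K\to\infty$, we have $N'\to\infty$. It follows that $\sigma(N')/\sigma(N'-1)\to1$, so $\sigma(N')\to L$. By the previous case and monotonicity in $N$, the limit inferior of the distance is at least $2\Phi(L/2)-1$. Let $L\to\infty$.
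\end{proof}

Corollary~\ref{cor:thresholds} follows from \eqref{eq:main} when $\tau=0$. When $\tau>0$ we have $N\to\infty$, and it follows from \eqref{eq:profile}.

\section{Proof of Theorem~\ref{thm:product}}\label{sec:product}

For the upper bound, we factor out common terms and apply \eqref{eq:contract}. Transporting a TVD bound through commuting Markov kernels is also a step in Zhao's proof of \eqref{eq:old2} \cite[\S6.2]{Zhao}. Here the real model lets us vary $K$ as well as $M$.

\begin{proof}[Proof of (i)]
For $K\ge M/2$ we have $\vartheta\le\Theta+N/M$, and Theorem~\ref{thm:main} applies. Let $K<M/2$ and $\zeta=1/\max\{K^2,M\}$. Since $\mu(K_*;\infty,\infty)=\B(K_*,\infty)\boxtimes\gamma$, the factor $1+1/M$ in Lemma~\ref{lem:real} costs at most $N/M$, by \eqref{eq:dilate} and \eqref{eq:contract}. So it is enough to show
\begin{equation}\label{eq:goal}
\dtv\big(\mu(K;M,M+1),\,\mu(K_*;\infty,\infty)\big)\le C\Big(\frac{N^3}{KM}+N^2\zeta\Big).
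\end{equation}

First suppose $n/K\le\eps_0$. Let $K_1=\lfloor KM/(M-K)\rfloor$. Then $K\le K_1\le\min\{K_*,M\}$, and
\begin{equation}\label{eq:round}
0\le\frac1{K_1}-\Big(\frac1K-\frac1M\Big)\le\zeta,\qquad
0\le\frac1{K_*}-\Big(\frac1K-\frac2M\Big)\le2\zeta .
\end{equation}
Comparing the moments \eqref{eq:moments} gives the identities
\begin{align*}
\mu(K;M,M+1)&=\B(K_1,M+1)\boxtimes\mu(K;K_1,M),\\
\B(K_1,M+1)\boxtimes\gamma&=\B(K_*,\infty)\boxtimes\mu(K_1;K_*,M+1).
\end{align*}
By \eqref{eq:contract} and the triangle inequality, the left side of \eqref{eq:goal} is at most
\[
\dtv\big(\mu(K;K_1,M),\gamma\big)+\dtv\big(\mu(K_1;K_*,M+1),\gamma\big).
\]
For both laws, \eqref{eq:round} gives $|\delta_1|\le4\zeta$, and $\delta_2\le1/(KM)$. Proposition~\ref{prop:upper} yields \eqref{eq:goal}.

Next suppose $n/K>\eps_0$. Then $K\le CN$, so it suffices to prove a bound $CN^2/M$. We may assume that $N^2/M$ is so small that $K^2\le M/8$ and $n/M\le\eps_0$. Then $K_*=K$, and we are in the setting of \eqref{eq:old2}. For completeness, \eqref{eq:moments} gives
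\[
\mu(K;M,M+1)=\B(K,M)\boxtimes\mu(M;M,M+1),\qquad
\mu(K;\infty,\infty)=\B(K,M)\boxtimes\mu(M;\infty,\infty).
\]
By Proposition~\ref{prop:upper}, both $\mu(M;M,M+1)$ and $\mu(M;\infty,\infty)$ are within $CN^2/M$ of $\gamma$. Now \eqref{eq:contract} gives \eqref{eq:goal}.

The last assertion of (i) follows from $N/M\le\Theta^{1/2}$, $N^2\zeta\le\Theta^{2/3}$ and $\dtv\le1$.
\end{proof}

\begin{proof}[Proof of (ii)]
Put $s=1/K$, $t=1/M$, $\delta=s-2t$, $\omega=\delta-1/K'$ and $\Theta'=\Theta+N^2|\omega|$. We may assume that $\Theta'$ exceeds a large constant. Since $\Theta'\le CN$, the size $N$ is then large too. Replacing $N$ by $\lfloor N/C_0\rfloor$ does not increase the distance, and changes $\Theta'$ by a bounded factor. We may therefore assume $K,K'\ge C_0N$ for a large absolute $C_0$. We separate the two laws using the statistics $\xi_k=p_k/n^k$ for $k=2,3$.

We first bound their variances under $\mu(K;M_1,M_2)$, where all three parameters are at least $C_0N$. In \eqref{eq:X}, write $R=Y_1Y_1^T/K$ and $B=Y_2Y_2^T/n$. Here $Y_j$ is $\sqrt{M_j}$ times a block of a Haar matrix in $\mathrm{SO}(M_j)$, or a standard Gaussian matrix if $M_j=\infty$. If $K=\infty$, then $R=I$ and $Y_1$ is absent. Each $Y_j$ satisfies a Poincar\'e inequality with an absolute constant \cite[Ch.~5]{Meckes}. The gradients of $\xi_k=\Tr((RB)^k)$ in $Y_1$ and $Y_2$ have Hilbert--Schmidt norms at most $2k\|B\|^k\|R\|^{k-1/2}$ and $2k\|R\|^k\|B\|^{k-1/2}$. By Lemma~\ref{lem:norms},
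\begin{equation}\label{eq:var}
\Var\xi_2+\Var\xi_3\le C .
\end{equation}

For the means, let $J_\lambda=N^{|\lambda|}\psi_\lambda(N)\phi_\lambda$. The tables of zonal polynomials \cite[\S7.2]{Muirhead} give
\begin{gather*}
J_{2}=p_1^2+2p_2,\qquad J_{11}=p_1^2-p_2,\\
J_3=p_1^3+6p_1p_2+8p_3,\qquad J_{21}=p_1^3+p_1p_2-2p_3,\qquad J_{111}=p_1^3-3p_1p_2+2p_3 .
\end{gather*}
Thus $p_2=(J_2-J_{11})/3$ and $p_3=J_3/15-3J_{21}/20+J_{111}/12$. Set $g_j=N^{-j}+n^{-j}+K^{-j}-M_1^{-j}-M_2^{-j}$, which is $O(N^{-j})$. By \eqref{eq:moments},
\[
\E J_\lambda=(Nn)^{|\lambda|}\exp\big(g_1\Sigma_1-\tfrac12g_2\Sigma_2+O(N^{-3})\big),
\qquad \Sigma_k=\sum_i\sum_{j\le\lambda_i}(2j-i-1)^k .
\]
For $\lambda=2,\,11,\,3,\,21,\,111$, the pair $(\Sigma_1,\Sigma_2)$ equals $(2,4)$, $(-1,1)$, $(6,20)$, $(1,5)$, $(-3,5)$. Expanding the exponentials gives
\[
\E\xi_2=N^2g_1+O(1),\qquad \E\xi_3=\tfrac12N^3(3g_1^2-g_2)+O(1).
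\]
Both means are $O(N)$, so the dilation in Lemma~\ref{lem:real} changes them by $O(1)$. The same is true of replacing $M+1$ by $M$ in $g_1$ and $g_2$.

Let $d_k$ be the mean of $\xi_k$ for $Z_{K,M}$ minus its mean for $Z_{K',\infty}$. Using $s^2-2t^2-\delta^2=2t(2s-3t)$, we obtain
\[
d_2=N^2\omega+O(1),\qquad d_3=-N^3t(2s-3t)+O(N^2|\omega|+1).
\]
Now $(-\delta)_+\le|\omega|$ and $s=2(2s-3t)-3\delta$. Since $Nt\le1$, this gives $N^3st\le2N^3t|2s-3t|+3N^2|\omega|$. Hence $\Theta'\le C(|d_2|+|d_3|+1)$, and so $|d_k|\ge c\Theta'$ for some $k\in\{2,3\}$. Consider the event that $\xi_k$ exceeds the midpoint of its two means. Chebyshev's inequality and \eqref{eq:var} give \eqref{eq:productlower}.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:score}}\label{sec:density}

We begin with a routine bound on operator norms.

\begin{lem}\label{lem:norms}
For every $k\ge1$ there is $C_k$ with the following property. Let $B\sim\B(a,b)$ with $N\le a\le b\le\infty$. Then $\E\|B\|^k\le C_k$ if $b\ge C_kN$, and $\E\|B^{-1}\|^k\le C_k$ if $a\ge C_kN$.
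\end{lem}

\begin{proof}
Let $W_a=\Gamma_a\Gamma_a^T/a$, where the $\Gamma_a$ are formed from one sequence of Gaussian columns, and let $W_\infty=I$. Then $B$ has the law of $W_b^{-1/2}W_aW_b^{-1/2}$. For $z\ge1$ we have the standard bounds \cite[\S10.1]{HMT}
\begin{equation}\label{eq:tails}
\P\big[\|\Gamma_a\|>\sqrt a+\sqrt N+z\big]\le e^{-z^2/2},\qquad
\P\Big[\|W_a^{-1}\|^{1/2}>\frac{eaz}{a-N+1}\Big]\le z^{-(a-N+1)},
\end{equation}
the second when $a\ge N+4$. Thus $\E\|W_a\|^{2k}\le C_k$ for $a\ge N$, and $\E\|W_a^{-1}\|^{2k}\le C_k$ for $a\ge C_kN$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{The density and the bound on the score}

For $b\ge N+a$, an $N\times a$ block $V$ of a Haar matrix in $\mathrm O(b)$ has density proportional to
\begin{equation}\label{eq:block}
{\det}_+(I-VV^T)^{(b-a-n)/2},
\end{equation}
where $\det_+$ is the determinant on positive definite matrices and is $0$ elsewhere \cite[Ch.~7]{Eaton}. Put
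\[
L_j=M_j-K,\qquad m_j=M_j-2n,\qquad P=L_1+L_2+K-2n .
\]
Choose $\eps_0$ small enough that $K-2n\ge8$.

Let $\tilde R=(K/M_1)R$, $\tilde B=(n/M_2)B$ and $\tilde X=\kappa X=\tilde R^{1/2}\tilde B\tilde R^{1/2}$. By \eqref{eq:block}, $\tilde B$ has density proportional to $\det_+(I-\tilde B)^{m_2/2}$ on the positive cone. Also $\tilde R=I-VV^T$, where $V\in\R^{N\times L_1}$ has density proportional to $\det_+(\tilde R)^{(K-n)/2}$. When $L_1=0$, the integrals below are over a single point. The map $\tilde B\mapsto\tilde X$ has Jacobian $(\det\tilde R)^{n/2}$. Hence, on the positive cone,
\begin{equation}\label{eq:mixture}
f\propto\int_{\tilde R>0}(\det\tilde R)^{-L_2/2}\,{\det}_+(\tilde R-\tilde X)^{m_2/2}\,dV .
\end{equation}
This vanishes unless $\tilde X<I$. Substituting $V=(I-\tilde X)^{1/2}H$ gives $f=h\det(I-\tilde X)^{P/2}$, with
\begin{equation}\label{eq:euler}
h\propto\int_{HH^T<I}\det\big(I-H^T(I-\tilde X)H\big)^{-L_2/2}\det(I-HH^T)^{m_2/2}\,dH .
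\end{equation}

A matrix $0<Q\le I$ satisfies $\|Q^{-1}\|\le1/\det Q$. For $0\le\tilde X\le I$, the $\tilde X$-derivatives of order $j\le2$ of the integrand in \eqref{eq:euler} are therefore bounded by a multiple of $\det(I-HH^T)^{(m_2-L_2)/2-j}$. This is bounded, since $m_2-L_2=K-2n\ge8$. So $h$ is positive and $C^2$ on $0\le\tilde X\le I$.

The same estimate allows differentiation under the integral in \eqref{eq:mixture}. The numbers $u_i$ are the eigenvalues of the matrix
\[
-2\nabla_X\log f=\kappa m_2\,\E\big[(\tilde R-\tilde X)^{-1}\,\big|\,X\big]
=\kappa m_2\,\E\big[\tilde R^{-1/2}(I-\tilde B)^{-1}\tilde R^{-1/2}\,\big|\,X\big].
\]
In particular $u_i\ge0$. The matrix $B'=\frac{M_2}{M_2-n}(I-\tilde B)$ has law $\B(M_2-n,M_2)$ and is independent of $R$. We have
\[
\max_iu_i\le\E\big[\|R^{-1}\|\,\|B'^{-1}\|\,\big|\,X\big],\qquad \max_ix_i/n\le\|R\|\,\|B\| .
\]
Jensen's inequality and Lemma~\ref{lem:norms} give \eqref{eq:Xi}, provided $\eps_0$ is small enough.

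\subsection{The differential equation}

Set $\mathsf a=L_1/2$, $\mathsf b=L_2/2$ and $\mathsf c=(L_1+M_2-n)/2$. By \eqref{eq:block}, the weight $\det(I-HH^T)^{m_2/2}$ is proportional to the density of an $N\times L_1$ block of a Haar matrix in $\mathrm O(2\mathsf c)$. Expand the first determinant in \eqref{eq:euler} by the zonal binomial series \cite[\S7.3]{Muirhead}, and integrate termwise using the first formula in \eqref{eq:moments}. For $0<\tilde X<I$ the series converges uniformly in $H$, and we obtain
\[
h\propto{}_2F_1(\mathsf a,\mathsf b;\mathsf c;I-\tilde X),
\]
the Gauss hypergeometric function of a real symmetric matrix argument.

By a theorem of Muirhead \cite[Theorem 7.5.5]{Muirhead}, $F={}_2F_1(\mathsf a,\mathsf b;\mathsf c;\cdot)$, as a function of the eigenvalues $w_1,\dots,w_N$, satisfies
\begin{multline*}
w_i(1-w_i)\partial_i^2F+\Big[\mathsf c-\frac{N-1}2-\Big(\mathsf a+\mathsf b+1-\frac{N-1}2\Big)w_i\Big]\partial_iF\\
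+\frac12\sum_{j\ne i}\frac{w_i(1-w_i)\partial_iF-w_j(1-w_j)\partial_jF}{w_i-w_j}=\mathsf a\mathsf b\,F
\end{multline*}
for each $i$. Put $z=1-w=\kappa x$, and for the moment let $D$ act in the variables $z$. After multiplication by $4$, the system becomes
\begin{equation}\label{eq:pdeh}
D\big(z(1-z)Dh\big)-\big[K-n+(L_1+L_2-n)z\big]Dh=L_1L_2\,h .
\end{equation}

Write $f=\Omega h$ with $\Omega=\prod_i(1-z_i)^{P/2}$. The product rule and $Dz=n$ give
\begin{align*}
Df&=\Omega\Big[Dh-\frac{Ph}{1-z}\Big],\\
D\big(z(1-z)Df\big)&=\Omega\Big[D\big(z(1-z)Dh\big)-2Pz\,Dh-Pnh+\frac{P^2zh}{1-z}\Big].
\end{align*}
Combine these with \eqref{eq:pdeh}, using $M_1+M_2-3n=P+K-n$ and $L_1L_2+P(K-2n)=m_1m_2$. The result is
\[
D\big(z(1-z)Df\big)-\big[K-n-(M_1+M_2-3n)z\big]Df=m_1m_2\,f .
\]
Return to the variables $x$ and multiply by $\delta_2=\kappa/K$. This gives
\[
sD(\rho Df)-\beta Df=(1-2nt_1)(1-2nt_2)f .
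\]
Since $Df=-uf$, we have $D(\rho Df)=(\rho u^2-D(\rho u))f$. Dividing by $f$ gives $\Ric(u)=0$ at every point of the open cube with distinct coordinates. This proves Lemma~\ref{lem:score}.\qed

\end{document}
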